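\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\begin{document}

\title{\bf Equilibrium Solutions of Multi-Period Mean-Variance Portfolio Selection with Serially Dependent Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Ni, Li, Zhang and Krstic studied multi-period mean-variance portfolio selection with independent returns and a trade-off $\mu_1x+\mu_2$ that depends on current wealth. They proved that open-loop equilibrium controls exist for all initial pairs exactly when each mean excess return lies in the range of its covariance matrix. This note removes the independence assumption, keeping the riskless returns deterministic. Given lower and positive upper bounds on the conditional squared Sharpe ratios, an explicit recursion decides whether the conditional range condition characterizes existence in every market obeying the bounds. Independent returns are the special case of equal bounds, where the test is always passed. Whenever the test fails, there is a nondegenerate arbitrage-free counterexample. For a constant riskless return $s>1$, zero lower bounds and horizon $N\to\infty$, the critical common upper bound is $\frac2N\big(\ln N-\ln\ln N+\ln\frac{2(s-1)}{\mu_1}+o(1)\big)$. Feedback equilibrium strategies have no such threshold: the range condition and any finite bounds give existence and uniqueness.

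{\bf Key words:} time-inconsistency, mean-variance portfolio selection, dependent returns, Sharpe ratio

\section{Introduction}

Ni, Li, Zhang and Krstic \cite{NLZK} applied their theory of time-inconsistent linear-quadratic control \cite{NLZK-mixed} to the multi-period mean-variance model of Li and Ng \cite{LN}. Their main result, Theorem 3.1 of \cite{NLZK}, replaces the usual nondegeneracy of the covariance matrices by a range condition, which is necessary and sufficient for the existence of open-loop equilibrium controls. Returns in different periods are assumed to be independent. We determine how far this result extends when they are not.

Let $(\F_k)_{k=0}^N$ be a filtration on a probability space. A subscript $k$ on $\E$, $\Var$ or $\Cov$ means conditioning on $\F_k$. Put $\T_t=\{t,\dots,N-1\}$ and $\T=\T_0$. The market has a riskless asset with deterministic returns $s_k>0$, and $m$ risky assets with excess returns $O_k\in L^2(\F_{k+1};\R^m)$. No independence or Markov property is assumed. The amounts held in the risky assets at stage $k$ are chosen from
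\[
\U_k=\{v:\ v\text{ is $\R^m$-valued and $\F_k$-measurable},\ O_k^Tv\in L^2\}.
\]

\textbf{Problem (MV)$_{tx}$.} For an initial pair $t\in\T$, $x\in L^2(\F_t)$, the cost of a control $u\in\U_t\times\dots\times\U_{N-1}$ is
\[
J(t,x;u)=\Var_t(X_N)-(\mu_1x+\mu_2)\E_tX_N,
\]
where $\mu_1,\mu_2>0$ and
\[
X_{k+1}=s_kX_k+O_k^Tu_k,\qquad X_t=x,\qquad k\in\T_t .
\]

With $\dagger$ denoting the Moore--Penrose inverse, write
\[
b_k=\E_kO_k,\qquad \Sigma_k=\Cov_k(O_k),\qquad \theta_k=b_k^T\Sigma_k^\dagger b_k .
\]
The conditional form of the range condition of \cite{NLZK} is
\begin{equation}\tag{R$_k$}
b_k\in\Ran(\Sigma_k)\quad\text{a.s.}
\end{equation}
We write (R) when it holds for all $k\in\T$. Under (R), $\theta_k$ is the largest conditional squared Sharpe ratio available at stage $k$.

Dependent returns have been treated in neighbouring models. For a constant trade-off ($\mu_1=0$), Basak and Chabakauri \cite{BC} consider Markovian markets, and Czichowsky \cite{Cz} considers general filtrations, where (R) appears as the structure condition. For a wealth-dependent trade-off in a Brownian market with deterministic interest rate, Hu, Jin and Zhou \cite{HJZ1,HJZ2} prove existence and uniqueness of the open-loop equilibrium for every bounded random risk premium; see also Wang \cite{Wang}. Feedback equilibria with wealth-dependent risk aversion are studied in \cite{BMZ,Wu}, and Xiao et al.\ \cite{Xiao} derive time-consistent strategies by backward induction for serially correlated returns.

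In view of \cite{NLZK} and \cite{HJZ1,HJZ2}, one might expect (R) and bounded Sharpe ratios to give an open-loop equilibrium in discrete time. This is false, and the bounds that do suffice can be described exactly. Fix numbers $0\le\theta_k^-\le\theta_k^+<\infty$, and say that a market \emph{lies in the band} if $\theta_k^-\le\theta_k\le\theta_k^+$ a.s.\ for all $k$. Section 3 defines a condition (S), which involves only $\mu_1$, $s_k$ and $\theta_k^\pm$, and proves the following.

\begin{itemize}
\item Under (S), a market in the band has open-loop equilibrium controls for all initial pairs if and only if (R) holds, and they are then unique (Theorem \ref{main}). Bands of zero width always satisfy (S), so this contains Theorem 3.1 of \cite{NLZK}.
\item If all $\theta_k^+>0$ and (S) fails, the equivalence fails in some arbitrage-free market in the band with one nondegenerate risky asset (Theorem \ref{sharp}).
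\item For $s_k=s>1$ and the band $[0,\theta]$, the critical value of $\theta$ is determined up to $o(1/N)$ (Theorem \ref{asym}).
\item Under (R) and bounded Sharpe ratios, there is a unique feedback equilibrium strategy. For independent returns, the sufficient condition of \cite[Theorem 3.4]{NLZK} is weakened to a necessary and sufficient one (Theorem \ref{feedback}).
\end{itemize}

Section 2 defines the equilibrium solutions; the mixed solutions of \cite{NLZK-mixed} are not considered here. Section 3 contains the results above. Section 4 returns to an example of \cite{LN} and examines a Gaussian market with unbounded Sharpe ratios.

\section{Equilibrium solutions}

We identify $v,v'\in\U_k$ when $O_k^Tv=O_k^Tv'$ a.s., and uniqueness is always meant in this sense. If $O_k$ is independent of $\F_k$, every $v\in\U_k$ is identified with its projection on $\Ran\E(O_kO_k^T)$, which is square integrable. Thus our controls reduce to those of \cite{NLZK} in the independent case.

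\begin{definition}
A control $u$ with wealth process $X$ is an open-loop equilibrium control of Problem (MV)$_{tx}$ if, for all $k\in\T_t$ and $v\in\U_k$,
\[
J(k,X_k;u|_{\T_k})\le J\big(k,X_k;(v,u|_{\T_{k+1}})\big)\quad\text{a.s.}
\]
\end{definition}

\begin{definition}
A family of maps $\psi_k:L^2(\F_k)\to\U_k$, $k\in\T$, is a feedback equilibrium strategy if, for all $k\in\T$, $\xi\in L^2(\F_k)$ and $v\in\U_k$,
\[
J\big(k,\xi;(\psi_k(\xi),\psi)\big)\le J\big(k,\xi;(v,\psi)\big)\quad\text{a.s.}
\]
Here $(v,\psi)$ uses $v$ at stage $k$ and $\psi_\ell(X_\ell)$ at each stage $\ell>k$, where $X$ is the resulting wealth.
\end{definition}

These are the notions of \cite{NLZK}, the second being required for all initial pairs at once.

\section{Characterization of the equilibrium solutions}

Put $\mu=\mu_1/2$, $\nu=\mu_2/2$ and $\rho_k=s_k\cdots s_{N-1}$, with $\rho_N=1$. On $\R^m$ we use the random seminorm given by $\|v\|_k^2=v^T\E_k(O_kO_k^T)v$. Under (R$_k$) we have $(b_k^Tv)^2\le\theta_kv^T\Sigma_kv$, so
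\begin{equation}\label{norm}
v^T\Sigma_kv\le\|v\|_k^2\le(1+\theta_k)v^T\Sigma_kv .
\end{equation}
Also under (R$_k$), the variable $Z_k=1-b_k^T\Sigma_k^\dagger(O_k-b_k)$ satisfies
\begin{equation}\label{Z}
\E_kZ_k=1,\qquad \E_k(Z_kO_k)=0,\qquad \E_kZ_k^2=1+\theta_k .
\end{equation}
It is the one-step density of the minimal signed martingale measure, familiar from quadratic hedging \cite{Sch}.

We start with the standard stationarity condition; compare \cite[Theorem 3.2]{NLZK-mixed} and \cite[Lemma 3.2]{Cz}.

\begin{lemma}\label{foc}
A control $u$ is an open-loop equilibrium control of Problem (MV)$_{tx}$ if and only if
\begin{equation}\label{stat}
\Cov_k(O_k,X_N)=(\mu X_k+\nu)b_k,\qquad k\in\T_t .
\end{equation}
If such a control exists for the initial pair $(k,0)$, then {\rm(R$_k$)} holds.
\end{lemma}

\begin{proof}
Adding $v$ to $u_k$ adds $\rho_{k+1}O_k^Tv$ to $X_N$. The cost at stage $k$ therefore changes by
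\[
2\rho_{k+1}v^T\big[\Cov_k(O_k,X_N)-(\mu X_k+\nu)b_k\big]+\rho_{k+1}^2v^T\Sigma_kv .
\]
This is nonnegative under (\ref{stat}). Conversely, its nonnegativity for all constant rational $v$ gives (\ref{stat}). The last assertion holds because $\Cov_k(O_k,X_N)$ is orthogonal to $\ker\Sigma_k$ and $\nu\ne0$.
\end{proof}

\begin{lemma}\label{lin}
Let $\|\cdot\|$ be a seminorm on $\R^m$, and let $\kappa>0$ and $C,\Gamma\ge0$. Suppose that a matrix $D$ and a vector $f$ satisfy
\[
|w^TDv|\le C\|w\|\|v\|,\qquad v^TDv\ge\kappa\|v\|^2,\qquad |v^Tf|\le\Gamma\|v\|
\]
for all $v,w$. Then $\ker D=\{v:\|v\|=0\}$, $f\in\Ran D$ and $\|D^\dagger f\|\le\Gamma/\kappa$.
\end{lemma}

\begin{proof}
By the first two bounds, both $D$ and $D^T$ have kernel $\{v:\|v\|=0\}$. By the third, $f$ is orthogonal to this kernel. Hence $v=D^\dagger f$ solves $Dv=f$, and $\kappa\|v\|^2\le v^Tf\le\Gamma\|v\|$.
\end{proof}

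Starting from $a_N=1$ and $c_N=0$, consider the backward equations
\begin{equation}\label{rec}
\left\{\begin{array}{l}
D_k=\E_k\big[a_{k+1}(O_k-b_k)O_k^T\big],\\[1mm]
L_k=\mu b_k-s_k\Cov_k(O_k,a_{k+1}),\qquad \alpha_k=D_k^\dagger L_k,\\[1mm]
f_k=\nu b_k-\Cov_k(O_k,c_{k+1}),\qquad \beta_k=D_k^\dagger f_k,\\[1mm]
a_k=\E_k\big[a_{k+1}(s_k+O_k^T\alpha_k)\big],\qquad c_k=\E_k\big[c_{k+1}+a_{k+1}O_k^T\beta_k\big].
\end{array}\right.
\end{equation}
Given $a_{k+1}\in L^\infty$ and $c_{k+1}\in L^2$, call stage $k$ \emph{regular} if (R$_k$) holds and
\[
\rank D_k=\rank\Sigma_k\ \text{ a.s.},\qquad \|\alpha_k\|_k\in L^\infty,\qquad \|\beta_k\|_k\in L^2 .
\]
Then $a_k\in L^\infty$ and $c_k\in L^2$, so the recursion can continue. The next result describes unique solvability in an individual market.

\begin{proposition}\label{reg}
Problem (MV)$_{tx}$ has a unique open-loop equilibrium control for every initial pair with $t\ge k$ if and only if stages $N-1,\dots,k$ are regular. In that case
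\begin{equation}\label{form}
u_\ell=\alpha_\ell X_\ell+\beta_\ell,\qquad \E_\ell X_N=a_\ell X_\ell+c_\ell,\qquad \ell\in\T_t .
\end{equation}
If the stages after $k$ are regular, the equilibrium controls for $(k,x)$ correspond one-to-one to the solutions $u_k\in\U_k$ of
\begin{equation}\label{step}
D_ku_k=L_kx+f_k .
\end{equation}
\end{proposition}

\begin{proof}
We use backward induction, so we may assume that the stages after $k$ are regular. An equilibrium for $(k,x)$ must continue with the unique equilibrium for $(k+1,X_{k+1})$. Hence $\E_{k+1}X_N=a_{k+1}(s_kx+O_k^Tu_k)+c_{k+1}$, and (\ref{stat}) at stage $k$ becomes (\ref{step}).

Both sides of the asserted equivalence imply (R$_k$), by Lemma \ref{foc} or by definition, so assume (R$_k$). By (\ref{norm}), $\ker\Sigma_k\subset\ker D_k$. Moreover, $L_k$, $f_k$ and the columns of $D_k$ belong to $\Ran\Sigma_k$.

Suppose that the ranks differ with positive probability. Then some column of $I-D_k^\dagger D_k$ is a nonzero element of $\U_k$. It can be added to any solution of (\ref{step}), so unique solvability fails.

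Suppose that the ranks agree. Then (\ref{step}) holds exactly when $u_k-\alpha_kx-\beta_k\in\ker\Sigma_k$. Such $u_k$ belongs to $\U_k$ for all $x\in L^2(\F_k)$ exactly when $\|\beta_k\|_k\in L^2$ and multiplication by $\|\alpha_k\|_k$ maps $L^2(\F_k)$ into itself. The latter means that $\|\alpha_k\|_k\in L^\infty$. Substitution gives (\ref{form}).
\end{proof}

When $a_{k+1}$ is deterministic, $D_k=a_{k+1}\Sigma_k$. In general $D_k$ is not symmetric, and it can lose rank even if $a_{k+1}>0$ and $\Sigma_k\succ0$. To decide when this happens, we track the possible values of $a_k$.

Define compact intervals $I_k=[a_k^-,a_k^+]$ with $a_k^+>0$ backwards from $I_N=\{1\}$. Given $I_{k+1}$, test the inequality
\begin{equation}\tag{S$_k$}
\theta_k^+\,(a_{k+1}^+-a_{k+1}^-)^2<4\,a_{k+1}^-a_{k+1}^+ .
\end{equation}
If it fails, stop. If it holds, then $a_{k+1}^->0$. Whenever $a^-_{k+1}>0$, put
\[
h_{k+1}=\frac{2a_{k+1}^-a_{k+1}^+}{a_{k+1}^++a_{k+1}^-},\qquad
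\delta_{k+1}=\frac{a_{k+1}^+-a_{k+1}^-}{a_{k+1}^++a_{k+1}^-}.
\]
Then $a_{k+1}^\pm=h_{k+1}/(1\mp\delta_{k+1})$, and (S$_k$) reads $\delta_{k+1}^2(1+\theta_k^+)<1$. Let $I_k$ consist of all $y\in\R$ such that
\begin{equation}\label{I}
|y-s_kh_{k+1}-\mu z|\le\delta_{k+1}\sqrt{(1+z)(y^2+\mu^2z)}
\end{equation}
for some $z\in[\theta_k^-,\theta_k^+]$. For fixed $z$, the solutions form the interval with endpoints
\begin{equation}\label{roots}
y_\pm(z)=\frac{d\pm r\sqrt{d^2+(1-r^2)\mu^2z}}{1-r^2},\qquad d=s_kh_{k+1}+\mu z,\quad r=\delta_{k+1}\sqrt{1+z}.
\end{equation}
By continuity, $I_k$ is the interval with $a_k^-=\min_zy_-(z)$ and $a_k^+=\max_zy_+(z)>0$. We say that the band \emph{satisfies} (S) if (S$_k$) holds for all $k\in\T$. For instance, when $N=2$, condition (S) is
\[
\mu^2\theta_0^+(\theta_1^+-\theta_1^-)^2<4(s_1+\mu\theta_1^-)(s_1+\mu\theta_1^+).
\]

\begin{theorem}\label{main}
Suppose that the market lies in a band satisfying {\rm(S)}. Then i) and ii) below are equivalent.
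\begin{itemize}
\item[i)] Every initial pair has an open-loop equilibrium control.
\item[ii)] $\E_kO_k\in\Ran(\Cov_k(O_k))$ a.s.\ for all $k\in\T$.
\end{itemize}
When they hold, the equilibrium control is unique and is given by (\ref{form}), and $a_k\in I_k$ a.s.
\end{theorem}

\begin{proof}
Lemma \ref{foc} shows that i) implies ii). Assume ii). Suppose inductively that the stages after $k$ are regular and that $a_{k+1}\in I_{k+1}$. We drop the index $k+1$ from $a^\pm$, $h$ and $\delta$.

\emph{Step 1: stage $k$ is regular.} For $v\in\R^m$ put $G=O_k^Tv$. Split $a_{k+1}$ into the midpoint of $I_{k+1}$ and a remainder of size at most $(a^+-a^-)/2$. The Cauchy--Schwarz inequality and (\ref{norm}) give the following estimate of Wielandt type (cf.\ \cite{HJ}):
\[
v^TD_kv=\E_k\big[a_{k+1}(G-\E_kG)G\big]\ge\frac{a^++a^-}{2}\Big(1-\delta\sqrt{1+\theta_k^+}\Big)v^T\Sigma_kv .
\]
By (S$_k$) and (\ref{norm}), this is at least $\kappa\|v\|_k^2$ for a deterministic $\kappa>0$. In addition, $|w^TD_kv|\le a^+\|w\|_k\|v\|_k$ and
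\[
|v^TL_k|\le(\mu+s_ka^+)\|v\|_k,\qquad |v^Tf_k|\le\big(\nu+(\E_kc_{k+1}^2)^{1/2}\big)\|v\|_k .
\]
Regularity follows from Lemma \ref{lin}.

\emph{Step 2: $a_k\in I_k$.} Work under a regular conditional law of $(O_k,a_{k+1})$ given $\F_k$, with $L^2$ inner product $\langle\cdot,\cdot\rangle$. Let $V$ be the span of $1$ and the components of $O_k$. Let $M:V\to V$ be multiplication by $a_{k+1}$ followed by orthogonal projection on $V$. This operator is symmetric with spectrum in $I_{k+1}$, so $\|hM^{-1}-I\|\le\delta$.

Put $R=s_k+O_k^T\alpha_k$ and $w=a_k+\mu(1-Z_k)$, both of which lie in $V$. The definition of $a_k$ and the equation $D_k\alpha_k=L_k$ say that
\[
\E_k(a_{k+1}R)=a_k,\qquad \Cov_k(O_k,a_{k+1}R)=\mu b_k .
\]
By (\ref{Z}), $w$ has the same mean and the same covariance with $O_k$. Hence $MR=w$, and
\[
s_k=\langle Z_k,R\rangle=\langle Z_k,M^{-1}w\rangle .
\]
Again by (\ref{Z}), $\langle Z_k,w\rangle=a_k-\mu\theta_k$ and $\langle w,w\rangle=a_k^2+\mu^2\theta_k$. Therefore
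\[
|s_kh-a_k+\mu\theta_k|=|\langle Z_k,(hM^{-1}-I)w\rangle|\le\delta\sqrt{(1+\theta_k)(a_k^2+\mu^2\theta_k)} .
\]
This is (\ref{I}) with $y=a_k$ and $z=\theta_k$. The induction is complete, and Proposition \ref{reg} gives the remaining assertions.
\end{proof}

\begin{corollary}
If every $\theta_k$ is deterministic, then i) and ii) of Theorem \ref{main} are equivalent, whatever the horizon and the size of the $\theta_k$. When they hold, the unique equilibrium control is
\[
u_k=\frac{\mu X_k+\nu}{a_{k+1}}\,\Sigma_k^\dagger b_k,\qquad a_k=s_ka_{k+1}+\mu\theta_k,\qquad a_N=1 .
\]
\end{corollary}

\begin{proof}
Take $\theta_k^\pm=\theta_k$. Each $I_k$ is then a single positive number, so (S) holds. In (\ref{rec}), $a_k$ and $c_k=c_{k+1}+\nu\theta_k$ are deterministic, and the formula follows.
\end{proof}

For independent returns this is Theorem 3.1 of \cite{NLZK}. We now show that (S) cannot be weakened.

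\begin{theorem}\label{sharp}
Suppose that {\rm(S$_j$)} holds for all $j>k$, that {\rm(S$_k$)} fails, and that $\theta_k^+>0$. Then there is a market in the band with the following properties.
\begin{itemize}
\item[i)] $m=1$, every $\Sigma_j=1$, and every $O_j$ takes both signs with positive conditional probability. In particular, {\rm(R)} holds and there is no arbitrage.
\item[ii)] Problem (MV)$_{kx}$ has an open-loop equilibrium control for at most one $x\in\R$.
\end{itemize}
If the inequality in {\rm(S$_k$)} is strictly reversed, the probability space can be chosen finite, with the filtration generated by the returns. In this market, for each $t\le k$, at most one $x\in L^2(\F_t)$ admits an open-loop equilibrium control.
\end{theorem}

\begin{proof}
A \emph{cell} at stage $j$ consists of a number $z\in[\theta_j^-,\theta_j^+]$, a finitely valued random variable $\eps$, and a function $A=A(\eps)$. We require that $\E\eps=0$, $\E\eps^2=1$, and that $\sqrt z+\eps$ take both signs. The matrix of the cell is $M=\E[A\,(1,\eps)^T(1,\eps)]$. If $O_j=\sqrt z+\eps$ and $a_{j+1}=A$, the quantities $D_j$, $L_j$ and $a_j$ of (\ref{rec}) are
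\begin{equation}\label{cell}
D=M_{22}+\sqrt zM_{12},\qquad L=\mu\sqrt z-s_jM_{12},\qquad
Y=s_jM_{11}+(\sqrt zM_{11}+M_{12})\frac LD,
\end{equation}
the last provided that $D\ne0$. We use (\ref{cell}) to define $D$, $L$ and $Y$ for any symmetric $2\times2$ matrix $M$.

\emph{Step 1: two matrix facts.} Let $\xi,\xi'\in\R^2$. As $H$ runs over the symmetric matrices with $\|H\|\le1$, the number $\xi^TH\xi'$ fills $[-|\xi||\xi'|,|\xi||\xi'|]$. To see this, take multiples of a reflection that exchanges the two directions.

First, let $0<A'\le A''$. The symmetric matrices with spectrum in $[A',A'']$ are $\frac{A'+A''}2I+\frac{A''-A'}2H$. Since $D=(0,1)M(\sqrt z,1)^T$, the minimum of $D$ over these matrices is
\begin{equation}\label{minD}
\tfrac12\big[A'+A''-(A''-A')\sqrt{1+z}\big].
\end{equation}
This has the sign of $4A'A''-z(A''-A')^2$.

Second, assume (S$_j$) and let $(y,z)$ satisfy (\ref{I}) at stage $j$. Put $\zeta=(1,-\sqrt z)^T$ and $w=(y,\mu\sqrt z)^T$. Then (\ref{I}) reads $|s_jh_{j+1}-\zeta^Tw|\le\delta_{j+1}|\zeta||w|$. Hence, for a suitable $H$, the matrix $M=h_{j+1}(I+\delta_{j+1}H)^{-1}$ satisfies
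\begin{equation}\label{rep}
\operatorname{spec}M\subset I_{j+1},\qquad \zeta^TM^{-1}w=s_j .
\end{equation}
It follows that $M(s_j+\alpha\sqrt z,\alpha)^T=w$ for some $\alpha\in\R$. The second row says that $D\alpha=L$, and $D>0$ by (\ref{minD}). The first row then says that $Y=y$.

\emph{Step 2: realization by cells.} Fix $z$ and a set $\A\subset\R$. We claim that every symmetric $M$ with eigenvalues in the closure of $\A$ is a limit of matrices of cells in which $A$ takes values in $\A$.

After a small perturbation, $M$ has eigenvalues $A',A''\in\A$ with eigenvectors $(\cos\phi,\sin\phi)$ and $(-\sin\phi,\cos\phi)$, where $\sin\phi\cos\phi\ne0$. Let
\[
(\eps,A)=\begin{cases}(\tan\phi,A')&\text{with probability }\cos^2\phi,\\ (-\cot\phi,A'')&\text{with probability }\sin^2\phi.\end{cases}
\]
Then $\E\eps=0$, $\E\eps^2=1$, and the associated matrix is $M$. Now mix the law of $\eps$, with small weight, with a fixed finitely supported law of mean $0$ and variance $1$ that charges $(-\infty,-\sqrt z)$. Put $A=A'$ at any new points. This produces cells whose matrices tend to $M$.

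\emph{Step 3: the intervals $I_j$ are exact.} A \emph{tree} at stage $j$ is a finite market for the periods $j,\dots,N-1$, defined recursively as follows. The first return is $O_j=\sqrt z+\eps$, with $z$ and $\eps$ as in a cell. Each value of $\eps$ is followed by a tree at stage $j+1$, and the tree at stage $N$ is empty. The filtration is generated by the returns.

For $j>k$, the induction in Theorem \ref{main} shows that all stages of a tree at stage $j$ are regular and that $a_j\in I_j$. Let $\A_j$ be the set of values $a_j$ of such trees. Then $\A_N=\{1\}$, and $\A_j$ is the set of values $Y$ of cells with $A$ valued in $\A_{j+1}$. We claim that $\A_j$ is an interval with closure $I_j$.

Assume this for $j+1$, and fix $A_0\in\A_{j+1}$. In any such cell, deform $A$ linearly to the constant $A_0$. Its values stay in $\A_{j+1}$, and $D$ stays positive by (\ref{minD}). So $Y$ moves continuously within $\A_j$ to $s_jA_0+\mu z$. As $z$ varies, these last values form an interval contained in $\A_j$. Hence $\A_j$ is connected. It is dense in $I_j$ by Step 1, Step 2 and the continuity of $Y$ on $\{D>0\}$.

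\emph{Step 4: strict failure.} Take $z=\theta_k^+>0$. Since (S$_k$) fails, $a_{k+1}^-<a_{k+1}^+$. By (\ref{cell}), every cell with $A>0$ satisfies
\begin{equation}\label{L}
\sqrt z\,L=\mu z+s_kM_{22}-s_kD\ge\mu z-s_kD .
\end{equation}

Suppose that (S$_k$) is strictly reversed. There are interior points $0<A'<A''$ of $I_{k+1}$ for which (\ref{minD}) is negative. Indeed, take them near the endpoints if $a_{k+1}^->0$, and take $A'$ near $0$ otherwise. By Step 3, $[A',A'']\subset\A_{k+1}$. By Step 2, some cell with $A$ valued in $[A',A'']$ has $D<0$. A constant $A$ gives $D>0$, so a linear deformation of $A$ yields a cell with $D=0$. For this cell $L>0$, by (\ref{L}).

Follow each outcome of this cell by a tree with $a_{k+1}=A$. Precede the resulting tree by returns $O_0,\dots,O_{k-1}$ of the kind allowed in cells, independent of each other and of the tree. Equation (\ref{step}) becomes $0=Lx+f_k$ with $f_k$ constant. So an equilibrium starting at $t\le k$ must have $X_k=-f_k/L$. Since $\Var_j(X_{j+1})=u_j^2$, a constant $X_{j+1}$ forces $u_j=0$ and $X_j=X_{j+1}/s_j$. Thus $x$ is determined.

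\emph{Step 5: equality.} Suppose that the two sides of (S$_k$) are equal. Then $a_{k+1}^->0$, and (\ref{minD}) vanishes for $[A',A'']=I_{k+1}$. By Steps 2 and 3 and (\ref{L}), for each $n\ge1$ there is a tree at stage $k$ with $|D|\le2^{-n}$ and $L\ge\mu\sqrt z/2$.

Choose the earlier returns as in Step 4. From stage $k$ on, use the $n$-th tree with probability $2^{-n}$, the label $n$ being $\F_0$-measurable. Suppose that two real numbers $x\neq x'$ had equilibria $u,u'$ starting at $k$. By (\ref{step}),
\[
|u_k-u_k'|\ge2^{n-1}\mu\sqrt z\,|x-x'|
\]
on the event with label $n$. Hence $\E|O_k(u_k-u_k')|^2=\infty$, a contradiction.
\end{proof}

Next we locate the threshold for long horizons. Let $s_k=s$ for all $k$. Let $\theta_N^*$ be the supremum of the numbers $\theta$ such that every $N$-period market satisfying (R) and $\theta_k\le\theta$, $k\in\T$, has open-loop equilibrium controls for all initial pairs.

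\begin{theorem}\label{asym}
For fixed $s>1$ and $\mu_1,\mu_2>0$, as $N\to\infty$,
\[
\theta_N^*=\frac2N\Big(\ln N-\ln\ln N+\ln\frac{2(s-1)}{\mu_1}+o(1)\Big).
\]
\end{theorem}

\begin{proof}
The property defining $\theta_N^*$ is preserved when $\theta$ decreases. For $\theta>0$, Theorems \ref{main} and \ref{sharp} show that it is equivalent to (S) for the band $[0,\theta]$. Fix $C\in\R$ and put
\[
\theta=\tfrac2N(\ln N-\ln\ln N+C),\qquad \lambda=\frac{\mu e^C}{s-1}.
\]
Then $\theta(1+\theta)^{N/2}\to2e^C$. It suffices to show that, for large $N$, (S) fails if $\lambda>1$ and holds if $\lambda<1$.

Fix $n\ge1$ and let $j=N-n$. When $\delta_{k+1}=O(\theta)$ and $h_{k+1}$ has a positive limit, (\ref{roots}) gives $y_\pm(z)=sa_{k+1}^\pm+\mu z+O(\theta^2)$, uniformly in $z\in[0,\theta]$. Apply this $n$ times. For large $N$, the tests at stages $j,\dots,N-1$ are passed, and
\[
a_j^-=s^n+O(\theta^2),\qquad a_j^+=s^n+\mu\theta\,\frac{s^n-1}{s-1}+O(\theta^2).
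\]
Consequently,
\begin{equation}\label{start}
h_j\to s^n,\qquad \delta_j(1+\theta)^{j/2}\to\lambda(1-s^{-n}).
\end{equation}

\emph{Case 1: $\lambda>1$.} Choose $n$ with $\lambda(1-s^{-n})>1$, and suppose that (S) holds. By (\ref{roots}) with $z=\theta$, the interval $I_k$ contains $[d/(1+r),d/(1-r)]$. Hence $\delta_k\ge\delta_{k+1}\sqrt{1+\theta}$ for $k\ge1$. Together with (S$_0$), this gives $\delta_j(1+\theta)^{j/2}<1$, which contradicts (\ref{start}) for large $N$.

\emph{Case 2: $\lambda<1$.} Choose $n$ with $\lambda(1+3s^{-n})<1$. For $k\le j$ let $g_k=s^{j-k}h_j$, and define
\[
\eta_j=\delta_j,\qquad \eta_k=\eta_{k+1}\sqrt{(1+\theta)(1+4\mu^2\theta/g_k^2)}+2\mu\theta/g_k\quad(k<j).
\]
Summing two geometric series and using (\ref{start}), we obtain
\[
\eta_0\le(1+\theta)^{j/2}\exp\Big(\frac{2\mu^2\theta}{h_j^2(s^2-1)}\Big)\Big(\delta_j+\frac{2\mu\theta}{h_j(s-1)}\Big)\longrightarrow\lambda(1+3s^{-n}).
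\]
So for large $N$ we have $\eta_{k+1}\sqrt{1+\theta}\le\eta_k<1$ for all $k<j$.

We claim that every $y\in I_k$ satisfies $y>0$ and $|g_k/y-1|\le\eta_k$. This is true for $k=j$. If it is true for $k+1$, then $\delta_{k+1}\le\eta_{k+1}$, so (S$_k$) holds. For $y\in I_k$, the matrix in (\ref{rep}) satisfies $\|g_{k+1}M^{-1}-I\|\le\eta_{k+1}$. Therefore
\begin{equation}\label{enl}
|g_k-y|\le\mu\theta+\eta_{k+1}\sqrt{(1+\theta)(y^2+\mu^2\theta)} .
\end{equation}
Let $F(y)$ be $g_k-y$ minus the right side of (\ref{enl}). The function $F$ is strictly decreasing on $\R$, and $F(g_k/2)=g_k(1-\eta_k)/2>0$. Hence (\ref{enl}) forces $y>g_k/2$, and dividing (\ref{enl}) by $y$ proves the claim for $k$. Thus (S) holds.
\end{proof}

We turn to feedback equilibrium strategies. In \cite{NLZK} they are obtained under the same condition as open-loop controls. With dependent returns the two notions separate, because part i) below also covers the markets of Theorem \ref{sharp}.

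\begin{theorem}\label{feedback}
i) If {\rm(R)} holds and every $\theta_k$ is bounded, there is a unique feedback equilibrium strategy. It has the form $\psi_k(\xi)=\Psi_k\xi+\gamma_k$ with $\F_k$-measurable coefficients.

ii) Suppose that $O_k$ is independent of $\F_k$ for every $k$, and that not all $b_k$ vanish. Let $k^*$ be the last stage with $b_k\ne0$. A feedback equilibrium strategy exists if and only if $b_{k^*}\in\Ran(\Sigma_{k^*})$.
\end{theorem}

\begin{proof}
Suppose that $\psi_\ell(\xi)=\Psi_\ell\xi+\gamma_\ell$ has been found for $\ell>k$, with $\|\Psi_\ell\|_\ell\in L^\infty$ and $\|\gamma_\ell\|_\ell\in L^2$. Then
\[
X_N=P_{k+1}X_{k+1}+Q_{k+1},\qquad P_{k+1}=\prod_{\ell=k+1}^{N-1}(s_\ell+O_\ell^T\Psi_\ell),
\]
where $\E_{k+1}P_{k+1}^2$ is bounded and $Q_{k+1}\in L^2$ does not depend on $X_{k+1}$. Up to terms without $v$, the cost $J(k,\xi;(v,\psi))$ is $v^T\widetilde Dv-2v^T(\widetilde L\xi+\widetilde f)$, where
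\begin{align*}
\widetilde D&=\Cov_k(P_{k+1}O_k),\\
\widetilde L&=\mu\E_k(P_{k+1}O_k)-s_k\Cov_k(P_{k+1}O_k,P_{k+1}),\\
\widetilde f&=\nu\E_k(P_{k+1}O_k)-\Cov_k(P_{k+1}O_k,Q_{k+1}).
\end{align*}
By the Cauchy--Schwarz inequality, the upper bounds in Lemma \ref{lin} hold for $\|\cdot\|_k$, with $\Gamma\in L^\infty$ for $\widetilde L$ and $\Gamma\in L^2$ for $\widetilde f$. Suppose also that
\begin{equation}\label{coer}
v^T\widetilde Dv\ge\kappa\|v\|_k^2\quad\text{for all $v$ and a deterministic }\kappa>0 .
\end{equation}
Then the unique minimizer is given by $\Psi_k=\widetilde D^\dagger\widetilde L$ and $\gamma_k=\widetilde D^\dagger\widetilde f$. These satisfy the same bounds, so the induction continues.

i) We prove (\ref{coer}) by the Hansen--Jagannathan argument \cite{HaJa}. Let $\Lambda_k=Z_k\cdots Z_{N-1}$, $\Lambda_N=1$ and $\Pi=\prod_{\ell\in\T}(1+\operatorname{ess\,sup}\theta_\ell)$. Repeated use of (\ref{Z}) gives
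\[
\E_k\Lambda_k=1,\quad \E_k\Lambda_k^2\le\Pi,\quad \E_{k+1}(\Lambda_{k+1}P_{k+1})=\rho_{k+1},\quad \E_k(\Lambda_kP_{k+1}O_k)=0 .
\]
The third relation implies $\E_{k+1}P_{k+1}^2\ge\rho_{k+1}^2/\Pi$. For $G=P_{k+1}O_k^Tv$, the fourth gives $\E_kG=-\Cov_k(\Lambda_k,G)$, so $(\E_kG)^2\le(\Pi-1)\Var_kG$. Hence
\[
v^T\widetilde Dv=\Var_kG\ge\Pi^{-1}\E_kG^2\ge\rho_{k+1}^2\Pi^{-2}\|v\|_k^2 .
\]

ii) After stage $k^*$, the induction forces $\psi_\ell=0$. At stage $k^*$ the cost is therefore
\[
\rho_{k^*+1}^2v^T\Sigma_{k^*}v-2\rho_{k^*+1}(\mu\xi+\nu)b_{k^*}^Tv
\]
up to terms without $v$. It has a minimizer for every $\xi$ exactly when $b_{k^*}\in\Ran\Sigma_{k^*}$. In that case $\Psi_{k^*}$ is deterministic and $\Var P_{k^*}=\mu^2\theta_{k^*}>0$.

Let $k<k^*$. Assume that the later $\Psi_\ell$ are deterministic, so that $P_{k+1}$ is independent of $\F_{k+1}$. Assume also that either $P_{k+1}=0$ or $\Var P_{k+1}>0$. In the first case every $v$ is optimal; we take $\psi_k=0$, and $P_k=0$. In the second case the law of total variance gives (\ref{coer}) with $\kappa=\Var P_{k+1}$, and $\Psi_k$ is deterministic. Moreover,
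\[
\Var P_k\ge\Var(P_{k+1})\,\E(s_k+O_k^T\Psi_k)^2,
\]
so again $P_k=0$ or $\Var P_k>0$. This completes the induction.
\end{proof}

\section{Revisiting an example of \cite{LN}, and a Gaussian market}

\textbf{\underline{The market of Li and Ng}}

Example 2 of \cite{LN}, as used in \cite{NLZK}, has $N=4$, $s_k=1.04$, $\mu_1=\mu_2=1$, and independent returns with $\theta_k\approx1.46$. We allow arbitrary dependence and let $\theta_k$ fluctuate around this value. Formula (\ref{roots}) gives the following rounded values.
\[
\begin{array}{c|ccc|c}
\text{band}&I_3&I_2&I_1&\text{the two sides of (S$_0$)}\\ \hline
{[1,\,1.9]}&[1.54,\,1.99]&[1.94,\,3.54]&[2.19,\,7.09]&45.6<62.0\\
{[1,\,2]}&[1.54,\,2.04]&[1.93,\,3.75]&[2.15,\,8.22]&73.8>70.8
\end{array}
\]
Both bands pass the tests at stages $3$, $2$ and $1$. Every market in the first band that satisfies (R) has a unique open-loop equilibrium control for each initial pair. The second band contains a finite arbitrage-free market in which at most one initial wealth at time $0$ admits such a control.

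\medskip
\noindent\textbf{\underline{Moving-average returns}}

When the Sharpe ratios are unbounded, arbitrarily weak serial correlation can destroy existence.

\begin{proposition}
Let $m=1$, $N\ge4$, $s_k=s>1$ and $O_k=p+\eps_k+q\eps_{k-1}$, where $\eps_{-1}=0$ and $\eps_0,\eps_1,\dots$ are independent standard normal variables. Let the filtration be generated by the returns. If $pq\ne0$, then no initial pair $(t,x)$ with $t\le N-4$ has an open-loop equilibrium control, although $\Sigma_k=1$ for all $k$.
\end{proposition}

\begin{proof}
Suppose that $u$ is an equilibrium, and put $Y_k=\E_kX_N$. Here $b_k=p+q\eps_{k-1}$, and (\ref{stat}) reads
\begin{equation}\label{ma}
\E_k(\eps_kY_{k+1})=(\mu X_k+\nu)b_k .
\end{equation}
At stage $N-1$ this gives $Y_{N-1}=(s+\mu b_{N-1}^2)X_{N-1}+\nu b_{N-1}^2$. Write
\[
b=b_{N-2},\qquad \bar A=s+\mu(p^2+q^2),\qquad b^*=-\frac{s+\mu(p^2+3q^2)}{2\mu pq}.
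\]
At stage $N-2$, the Gaussian moments give
\begin{align}
2\mu pq(b-b^*)u_{N-2}&=\mu(b-2pqs)X_{N-2}+\nu(b-2pq),\label{pole}\\
Y_{N-2}&=\bar AsX_{N-2}+(\bar Ab+2\mu pq)u_{N-2}+\nu(p^2+q^2).\label{Y}
\end{align}

Let $v=u_{N-3}$. Given $\F_{N-3}$, the variable $b$ is a nondegenerate Gaussian, and $X_{N-2}$ is affine in $b$ with slope $v/q$. Since $\E u_{N-2}^2\le\E(O_{N-2}u_{N-2})^2<\infty$, the control $u_{N-2}$ cannot have a pole at $b^*$. So the right side of (\ref{pole}) vanishes there. The numbers $b^*$ and $-2pqs$ have the same sign, so $b^*-2pqs\ne0$. It follows that
\[
X_{N-2}=x^*+(b-b^*)v/q,
\]
where the constant $x^*$ is determined by
\[
\chi:=\mu x^*+\nu=\frac{2\nu pq(1-s)}{b^*-2pqs}\ne0 .
\]
Dividing (\ref{pole}) by $b-b^*$ now gives
\[
u_{N-2}=\frac{\chi}{2\mu pq}+\frac{(b-2pqs)v}{2pq^2}.
\]
Inserting these expressions in (\ref{Y}), we find
\[
\E_{N-3}(\eps_{N-3}Y_{N-2})=Kv+K',\qquad K=\frac{\bar A}{q}+\mu,\qquad K'=\frac{\bar A\chi}{2\mu p}\ne0 .
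\]

Put $B=b_{N-3}$, $\xi=X_{N-3}$ and $\eps^*=(b^*-p)/q$. The formula for $X_{N-2}$, and (\ref{ma}) at stage $N-3$, yield
\[
s\xi+(B+\eps^*)v=x^*,\qquad Kv+K'=(\mu\xi+\nu)B .
\]
Eliminating $v$ gives
\[
K(x^*-s\xi)+K'(B+\eps^*)=(\mu\xi+\nu)B(B+\eps^*).
\]
Given $\F_{N-4}$, the variable $B$ has a density and $\xi$ is affine in $B$. The last equation is therefore an identity of polynomials in $B$. Its left side has degree at most one, which forces $\mu\xi+\nu\equiv0$. Then the right side vanishes, while the left side has slope $K'\ne0$. This is a contradiction.
\end{proof}

\end{document}
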